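# Restarted Online Change-point Detection for Hidden Bandits: the Minimax Regret is $\Theta(T/\log T)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hidden bandit problem of Feige, Koren and Tennenholtz, in which an agent observes its rewards but never learns which arm produced them. They placed its minimax regret between $T/\log^{3/2}T$ and roughly $T/\log^{1/4}T$. We close this gap: for every fixed switching probability, the minimax regret is $\Theta(T/\log T)$. For the upper bound, we equip an arbitrary base learner with a multi-scale change-point detector and a restart rule. This lowers its regret per round by a constant factor, and the construction can be iterated. For the lower bound, we build an adversary under which the law of the observed rewards does not depend on the agent's actions. As a consequence of the upper bound, the regret against a fixed set of stateful policies under bandit feedback improves to $O(T/\log T)$.

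## 1 Introduction

A bandit learner usually knows which arm it has pulled, so it can credit each reward to that arm. This fails when the learner competes with *stateful* policies, whose next action depends on the rewards they have received. Once the learner stops following such a policy, it no longer knows the policy's state. It can guess the state, but it is never told whether the guess was right.

Feige, Koren and Tennenholtz (2017) isolated this difficulty in the *hidden bandit* problem. There is a reference arm, whose rewards are fixed in advance, and a decoy arm run by an adaptive adversary. The agent may stay or switch, and it never sees which arm it is on. They showed that sublinear regret is possible and that the saving over linear regret is only polylogarithmic. The power of the logarithm was left undetermined, between $1/4$ and $3/2$.

Our starting point is the design of Alami, Mahfoud and Moulines (2023) for non-stationary Markov decision processes. They attach a change-point detector to a base learner, restart when it fires, and bound the regret through false alarms and detection delay. We apply this design to changes caused by the agent itself. Each switch is a candidate change-point, and the detector tests whether the new stream continues the reference stream. The past of the reference stream is hidden, so we estimate it from the regret guarantee of the base learner.

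**Key Contributions:**

1. We give a detector whose false alarms are controlled on every bounded reference sequence, with a threshold that does not grow with the horizon.
2. We obtain regret $O(T/\log T)$ for hidden bandits and for competing with stateful policies.
3. We prove a matching $\Omega(T/\log T)$ lower bound for hidden bandits, valid for all agents.

## 2 Related work

### 2.1 Hidden bandits and stateful policies

Against finitely many fixed actions, bandit feedback allows regret of order $\sqrt T$ (Auer et al., 2002). For hidden bandits and for stateful policies, Feige et al. (2017) proved an upper bound $O(T\log\log T/\log^{1/4}T)$ and a lower bound $\Omega(T/\log^{3/2}T)$, with the other parameters fixed. To our knowledge these are the best previous bounds for unrestricted agents and adversaries. They also study memory-limited agents and simpler adversaries, which we do not consider.

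Their upper bound rests on a local repetition lemma: at most scales, a bounded sequence has nearly constant block averages. Related principles appear in Axenovich et al. (2013), Drucker (2013) and Qiao and Valiant (2019). Their lower bound adapts the multi-scale random walk of Dekel et al. (2014). Our lower bound also uses a multi-scale process, combined with the reflection move of Adler (1981) and a splitting of densities in the manner of Nummelin (1978).

### 2.2 Background on restarts and change-point detection

Stopping when a cumulative sum crosses a threshold goes back to Page (1954). Alami et al. (2020, 2023) restart when forecasters built before and after a candidate split disagree. We borrow their architecture and their division of the analysis. Our statistic is different, because our rewards are not independent samples. Random tests at many time scales are used by Auer et al. (2019) and Wei and Luo (2021). Our schedule is a discrete version of the random cutouts of Mandelbrot (1972).

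## 3 Problem Formulation

**Hidden bandit.** Fix $p\in(0,1)$ and a horizon $T$. Before play, the adversary chooses reference rewards $r_1,\dots,r_T\in[0,1]$. In round $t$ the agent is on one of two arms and receives a reward $y_t$.

- On the *reference* arm, $y_t=r_t$.
- On the *decoy* arm, the adversary chooses $y_t\in[0,1]$. It may use $r$, its own randomness, and the arms, rewards and actions so far.

The agent observes only $y_t$ and then plays *stay* or *switch*. Staying keeps the arm. Switching from the reference leads to the decoy. Switching from the decoy leads to the reference with probability $p$. The first arm is the reference with probability $p_0=p/(1+p)$; our results hold for any $p_0\le p$.

**Regret.** The regret is $\mathbb E\sum_{t\le T}(r_t-y_t)$. We write $\mathfrak R_p(T)$ for the infimum, over randomized agents, of the worst-case regret.

**Restart game.** We prove the upper bound in a more general game, with parameter $q\in(0,1]$ and actions *stay* and *restart*. The sequence $r$ is again fixed in advance, and the environment does not see the agent's private coins. Its first arm, transitions and rewards in $[0,1]$ are arbitrary, subject to three rules:

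1. On the reference arm, $y_t=r_t$.
2. Staying on the reference arm keeps the agent there.
3. A restart leads to the reference arm with probability at least $q$, conditionally on the whole past.

**Definition 1 (Learner).** An *$(n,\varepsilon)$-learner* is an agent whose regret is at most $\varepsilon n$ in every $n$-round restart game.

Given any past, the next $n$ rounds form a restart game. So a learner started with fresh coins keeps its guarantee conditionally on the past.

We use one classical inequality, the $\ell^2$ bound for the maximal Hilbert transform (Cotlar, 1955; for the discrete form see Hunt et al., 1973).

**Fact 1.** There is an absolute constant $C_0$ such that every $f\in\ell^2(\mathbb Z)$ satisfies
$$\sum_{s\in\mathbb Z}\ \sup_{j\ge1}\Big|\sum_{d=1}^{j}\frac{f_{s+d}-f_{s-d}}{d}\Big|^2\le C_0^2\sum_{s\in\mathbb Z}f_s^2 .$$

## 4 Change-point Detection as a Remedy to Hidden Arms

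We first build the detector around a given learner. We then state its guarantees, iterate the construction, and show that the resulting rate is optimal. Proofs are in the appendices.

### 4.1 A restarted detector with harmonic weights

**Notations.** Let $\mathcal A$ be an $(n,\varepsilon)$-learner with $0<\varepsilon\le1$. Put $\theta=12C_0+124$ and $H_d=\sum_{i\le d}1/i$. Let $D$ be the least integer with $H_D\ge2\theta/(q\varepsilon)$, and write $H=H_D$. Then
$$\frac{2\theta}{q\varepsilon}\le H\le\frac{3\theta}{q\varepsilon}.\tag{1}$$
Set
$$\alpha=\frac1{6H},\qquad K=\lceil H^2\rceil,\qquad N=4D,\qquad u_d=\prod_{i=1}^d\Big(1-\frac\alpha i\Big),\qquad u_0=1 .$$
For $d\le D$ we have $u_d\ge1-\alpha H\ge1/2$.

The new agent plays $N$ *blocks* of $nK$ rounds each. Let $\bar r_t$ and $\bar y_t$ be the average reference reward and the average received reward in block $t$. The *gain* of block $t$ is
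$$g_t=\bar y_t+\varepsilon-\bar r_t .$$

**Definition 2 (Schedule).** Mark each integer interval of length $\lambda\le D$ independently with probability $\pi_\lambda$, where
$$\pi_D=\frac\alpha D,\qquad 1-\pi_\lambda=\frac{1-\alpha/\lambda}{1-\alpha/(\lambda+1)}\quad(\lambda<D).$$
Block $t$ is *free*, written $I_t=1$, if no marked interval contains $t$. Otherwise $I_t=0$. Let $X_s$ be the largest length of a marked interval with left endpoint $s+1$, or $0$ if there is none.

The marks are private, and only the intervals meeting $[1,N]$ matter. By telescoping, for $1\le d\le D$,
$$\mathbb P(X_s\ge d)=\alpha/d,\qquad \mathbb P(I_t=1)=u_D\ge1/2 .\tag{2}$$

**Definition 3 (Restart statistic).** For $s\in\mathcal S=\{D+1,\dots,3D\}$ and $0\le j\le D$, let
$$Z_s(j)=\sum_{d=1}^{j}\frac1d\Big(\bar y_{s+d}-\frac{I_{s-d}}{u_d}\,(\bar y_{s-d}+\varepsilon)\Big).$$

**Algorithm 1: $\mathtt{Improve}(\mathcal A)$**

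1. Draw the schedule. Every block that is not part of a trial is a *base block*.
2. In a base block, run $\mathcal A$ afresh $K$ times. Replace the action that follows the last reward of the block by *restart*.
3. After a free block $s\in\mathcal S$ with $X_s\ge1$, begin a *trial*: play *stay* throughout blocks $s+1,s+2,\dots$
4. End the trial after block $s+j$, for the first $j$ such that $Z_s(j)<-\theta$ (an *alarm*) or $j=X_s$.

Each trial lies inside a marked interval. Hence every free block is a base block, and trials do not overlap.

### 4.2 Performance guarantees for the detector

Write $\Gamma=\mathbb E\sum_{t\text{ base}}|g_t|$.

#### 4.2.1 Controlled false alarms

**Theorem 1 (False alarms).** For each free $s\in\mathcal S$ there is a random variable $W_s\ge0$, determined by $r$ and by the play and schedule up to block $s$, such that
$$\Big|Z_s(j)-\sum_{d=1}^j\frac{\bar y_{s+d}-\bar r_{s+d}}d\Big|\le W_s\qquad(0\le j\le D)\tag{3}$$
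for all possible later rewards. Moreover,
$$\sum_{s\in\mathcal S}\mathbb E[I_sW_s]\le(C_0+6)N+2H\Gamma .\tag{4}$$
In particular, a trial on the reference arm raises no alarm if $W_s\le\theta$.

#### 4.2.2 Controlled cost of detection

**Theorem 2 (Gain of the trials).**
$$\mathbb E\sum_{t\text{ in a trial}}g_t\ \ge\ \alpha\sum_{s\in\mathcal S}\mathbb E\big[I_s(\theta-4-3W_s)\big].$$

**Discussion 1 (Role of the base learner).** The detector uses $\bar y_t+\varepsilon$ in place of the hidden value $\bar r_t$. The error of this estimate is $g_t$, which is nonnegative up to sampling noise. The adversary can therefore mislead the detector only by paying the base learner more than its guarantee. We chose $\alpha$ so that this payment covers the resulting loss in the trials.

### 4.3 The iterated strategy

**Theorem 3 (One step).** $\mathtt{Improve}(\mathcal A)$ is an $(nKN,\ \varepsilon-1/H)$-learner.

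Every agent is a $(1,1)$-learner. Iterating Theorem 3 from there gives our upper bound.

**Theorem 4 (Regret upper bound).** There is an absolute constant $C$ such that, for every $T\ge2$, some agent has regret at most $CT/(q^2\log T)$ in every restart game. Furthermore,
$$\mathfrak R_p(T)\le\frac{C\,T}{p^2\log T}.$$

A *stateful policy* is a deterministic machine with $S$ states and a given initial state. Each state prescribes an action, and the next state is a function of the current state and the reward received.

**Corollary 1 (Stateful policies).** Fix $k$ such policies. Suppose that the rewards of all actions lie in $[0,1]$ and are chosen in advance, and that the agent observes only its own reward. Then some agent has expected regret at most $C(kS)^2\,T/\log T$ against the best of the $k$ policies.

### 4.4 Optimality of the rate

**Theorem 5 (Regret lower bound).** For every $p\in(0,1)$ and $T\ge2$,
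$$\mathfrak R_p(T)\ \ge\ \frac{1-p}{2e(1+p)}\cdot\frac{T}{\lceil\log_2T\rceil+1}.$$
Hence $\mathfrak R_p(T)=\Theta(T/\log T)$ for every fixed $p\in(0,1)$.

**Discussion 2 (Where the logarithm comes from).** Both proofs compare the future with the past at about $\log T$ scales and add up the differences. Along a single bounded sequence, this sum is typically of constant size. A persistent offset $\varepsilon$ adds about $\varepsilon\log T$ to it. The detector exploits offsets above order $1/\log T$, and the adversary of Theorem 5 hides an offset of that order.

## 5 Discussion & Overall Remarks

We determined the minimax regret of the hidden bandit problem up to a factor that depends only on $p$. Neither of the earlier exponents, $1/4$ and $3/2$, was tight: the correct exponent is $1$.

**Limitations and Future Work:** Our two bounds do not match in their dependence on $p$. The constants in the upper bound are large, so we make no practical claim for the algorithm.

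Theorem 5 uses the adaptivity of the decoy, which the hidden bandit model allows. It does not apply to stateful policies with rewards chosen entirely in advance. For that problem a factor $\sqrt{\log T}$ remains between Corollary 1 and the lower bound of Feige et al. (2017). Theorem 5 shows that a better upper bound cannot come from the reduction to hidden bandits alone.

## Appendix A. Control of the sampling error

Fix $s\in\mathcal S$, and put
$$J_d=I_{s-d},\qquad V_d=\frac{J_d}{u_d}-1,\qquad Q_s(j)=\sum_{d=1}^j\frac{\bar r_{s-d}V_d}{d}.$$

**Lemma 1.** $\mathbb E\big[\max_{j\le D}|Q_s(j)|\ \big|\ I_s=1\big]\le6$.

*Proof.* All probabilities below are conditional on $J_0=I_s=1$.

**Step 1: Renewal property.** Let $0\le j\le d\le D$. The variables $J_0,\dots,J_j$ depend only on intervals whose right endpoint is at least $s-j$. If $J_j=1$, no marked interval of this kind contains $s-d$.

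In that case, $J_d=1$ exactly when the following holds for each $i=1,\dots,d-j$: no marked interval of length at least $i$ ends at $s-d+i-1$. These events have probabilities $1-\alpha/i$. They are independent of each other and of $J_0,\dots,J_j$. Therefore
$$\mathbb P(J_d=1\mid J_0,\dots,J_j)=u_{d-j}\qquad\text{on }\{J_j=1\}.\tag{5}$$
It follows that $\mathbb EV_d=0$ and $\mathbb E[V_jV_d]=u_{d-j}/u_d-1\ge0$.

**Step 2: Variance.** For $1\le j\le D$,
$$\sum_{d=j}^D\frac1d\Big(\frac{u_{d-j}}{u_d}-1\Big)\overset{(a)}\le2\alpha\sum_{i=0}^{j-1}\sum_{d\ge j}\frac1{d(d-i)}\overset{(b)}\le2\alpha\sum_{i=0}^{j-1}\frac2{\sqrt{j(j-i)}}\le8\alpha,\tag{6}$$
where:

- (a) holds because $u_d/u_{d-j}$ is at least $1/2$ and at least $1-\alpha\sum_{i=0}^{j-1}1/(d-i)$.
- (b) holds by Cauchy–Schwarz and $\sum_{d\ge m}d^{-2}\le2/m$.

The covariances are nonnegative and $0\le\bar r_t\le1$, so
$$\mathbb E\,Q_s(D)^2\le2\sum_{j=1}^D\frac{8\alpha}{j}=16\alpha H=\frac83 .$$

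**Step 3: Maximum.** Let $M_j=\mathbb E[Q_s(D)\mid J_0,\dots,J_j]$. Doob's inequality gives $\mathbb E\max_j|M_j|\le2\sqrt{8/3}<4$.

Call $j$ an *anchor* if $J_j=1$ or $j=D$. In particular $0$ is an anchor. At every anchor, (5) and (6) give $|Q_s(j)-M_j|\le8\alpha\le1$.

Any other $j$ lies between consecutive anchors $j^-<j<j^+$. The increments of $Q_s$ strictly between them are nonpositive, and the increment at $j^+$ is at most $1$. Thus
$$Q_s(j^+)-1\le Q_s(j)\le Q_s(j^-).$$
Hence $\max_j|Q_s(j)|\le\max_j|M_j|+2$, and the lemma follows. ∎

## Appendix B. Derivation of the false-alarm guarantee

*Proof of Theorem 1.*

**Step 1: Decomposition.** Substituting $\bar y_{s-d}+\varepsilon=\bar r_{s-d}+g_{s-d}$ in Definition 3 gives
$$Z_s(j)-\sum_{d=1}^j\frac{\bar y_{s+d}-\bar r_{s+d}}d=\sum_{d=1}^j\frac{\bar r_{s+d}-\bar r_{s-d}}d-Q_s(j)-\sum_{d=1}^j\frac{I_{s-d}\,g_{s-d}}{d\,u_d}.$$
So (3) holds with
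$$W_s=\max_{j\le D}\Big|\sum_{d=1}^j\frac{\bar r_{s+d}-\bar r_{s-d}}d\Big|+\max_{j\le D}|Q_s(j)|+2\sum_{d=1}^D\frac{I_{s-d}|g_{s-d}|}d .$$
This depends only on $r$, on rewards received before block $s$, and on intervals with left endpoint at most $s$.

**Step 2: Summing over $s$.** We bound the contribution of each of the three terms to $\sum_s\mathbb E[I_sW_s]$.

- Extend $\bar r$ by zero outside $[1,N]$. By Fact 1 and Cauchy–Schwarz, the first term contributes at most $C_0N$.
- By Lemma 1, the second contributes at most $6N$.
- In the third, each free block $t$ receives total weight at most $2H$. Free blocks are base blocks, so this term contributes at most $2H\Gamma$.

This proves (4). On the reference arm the sum in (3) vanishes, which gives the last claim. ∎

## Appendix C. Derivation of the detection cost

*Proof of Theorem 2.* Fix $s\in\mathcal S$. Let $\mathcal F_s$ record the play through the last reward of block $s$, together with the marks of intervals with left endpoint at most $s$.

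**Step 1: An untruncated trial.** Suppose $I_s=1$. Keep all other randomness fixed, and consider the trial that would be played if $X_s$ were $D$. Let $\tau\le D$ be its length and $\tilde g_{s+d}$ its gains.

The play up to block $s$, including its final restart, does not depend on $X_s$. During a trial the environment sees only *stay*. So the actual trial consists of the first $\min(\tau,X_s)$ blocks of the untruncated one, and $X_s$ is independent of $(I_s,\tau,\tilde g)$. By (2), the expected gain of the actual trial at $s$ equals
$$\alpha\,\mathbb E\Big[I_s\sum_{d=1}^{\tau}\frac{\tilde g_{s+d}}d\Big].\tag{7}$$

**Step 2: Loss before an alarm.** Each increment of $Z_s$ is at least $-(1+\varepsilon)/u_D\ge-4$. Since $Z_s(\tau-1)\ge-\theta$, we have $Z_s(\tau)\ge-\theta-4$. By (3), on either arm,
$$\sum_{d=1}^{\tau}\frac{\tilde g_{s+d}}d\ \ge\ \varepsilon H_\tau+Z_s(\tau)-W_s\ \ge\ \varepsilon H_\tau-\theta-4-W_s .$$

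**Step 3: Gain on the reference arm.** Given $\mathcal F_s$, the restart reaches the reference arm with probability at least $q$. If it does and $W_s\le\theta$, then $\tau=D$ by Theorem 1. Using (1),
$$\mathbb E[\varepsilon H_\tau\mid\mathcal F_s]\ \ge\ q\varepsilon H\,\mathbf 1\{W_s\le\theta\}\ \ge\ 2\theta\,\mathbf 1\{W_s\le\theta\}\ \ge\ 2(\theta-W_s).$$
So (7) is at least $\alpha\,\mathbb E[I_s(\theta-4-3W_s)]$. Trials are disjoint, and summing over $s$ finishes the proof. ∎

## Appendix D. Analysis of the iterated strategy

### D.1 One step

*Proof of Theorem 3.* Condition on the schedule and on the past at the start of a base block $t$. Its gain $g_t$ is the average of $K$ terms, one for each run of $\mathcal A$. Given the earlier runs, each term has nonnegative mean and lies in an interval of length $1$.

Thus $g_t$ is at least a centered variable of variance at most $1/(4K)$. Its negative part has mean at most $1/(2\sqrt K)\le1/(2H)$. Since $g_t=|g_t|-2\max(-g_t,0)$,
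$$\mathbb E\sum_{t\text{ base}}g_t\ge\Gamma-\frac NH .$$

By (2), $\sum_{s\in\mathcal S}\mathbb EI_s\ge N/4$. Theorems 1 and 2 now give
$$
\begin{aligned}
\mathbb E\sum_{t=1}^Ng_t&\ \ge\ \Gamma-\frac NH+\frac1{6H}\Big(\frac{(\theta-4)N}4-3(C_0+6)N-6H\Gamma\Big)\\
&\ =\ \frac NH\Big(\frac{\theta-4}{24}-\frac{C_0+6}2-1\Big)\ =\ \frac NH .
\end{aligned}
$$
By the definition of $g_t$, the regret per round is at most $\varepsilon-1/H$. ∎

### D.2 Total regret bound

*Proof of Theorem 4.*

**Step 1: Iteration.** Put $\beta=q/(3\theta)$ and $\varepsilon_i=(1-\beta)^i$. By (1), we have $\varepsilon-1/H\le(1-\beta)\varepsilon$. Since $\log D\le H$ and $H\ge248$,
$$\log(KN)\le H+\log(8H^2)\le2H\le\frac2{\beta\varepsilon}.$$
Starting from $n_0=1$, Theorem 3 therefore yields $(n_i,\varepsilon_i)$-learners with $n_i$ strictly increasing and
$$\log n_i\le\sum_{l<i}\frac2{\beta\varepsilon_l}\le\frac2{\beta^2\varepsilon_i}.\tag{8}$$

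**Step 2: Arbitrary horizon.** Take the largest $i$ with $n_i\le\sqrt T$. Applying (8) to $i+1$ gives
$$\varepsilon_i\le2\varepsilon_{i+1}\le\frac8{\beta^2\log T}.$$
Run the $i$-th learner repeatedly. Fewer than $\sqrt T$ rounds remain at the end, so the regret is at most
$$\frac{72\,\theta^2\,T}{q^2\log T}+\sqrt T .$$

**Step 3: Hidden bandits.** Divide the rounds into groups of $h=\lceil\sqrt T\rceil$. Treat each group as one round of a restart game, whose reward is the average over the first $h-1$ rounds of the group. The agent stays after each of the first $h-2$ rounds.

To simulate *stay*, it also stays after rounds $h-1$ and $h$. To simulate *restart*, it switches with probability $1/2$ after round $h-1$, and it always switches after round $h$.

From the reference arm, two switches lead to the reference with probability $p$. From the decoy, one switch does so. The simulated game is therefore a restart game with $q=p/2$ and horizon $\lfloor T/h\rfloor$. The last round of each group and the incomplete final group cost $O(\sqrt T)$ in total. Step 2 gives the claim, after enlarging $C$ to cover small $T$. ∎

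*Proof of Corollary 1.* The agent holds a pair (policy, state) and plays the action prescribed by it. *Stay* follows the policy's transition, and *restart* draws a uniformly random pair.

The best policy has a trajectory that is fixed in advance. Say that the agent is on the reference arm when it holds that policy in the state of this trajectory. The three rules of the restart game hold with $q=1/(kS)$, so Theorem 4 applies. ∎

## Appendix E. Derivation of the lower bound

*Proof of Theorem 5.* Put
$$\Lambda=\lceil\log_2T\rceil+1,\qquad\delta=\frac{1-p}{1+p},$$
so that $p(1+\delta)=1-\delta$.

**Step 1: A Gaussian sequence.** Extend each $x\in\mathbb R^T$ by zero outside $\{1,\dots,T\}$. Define
$$\mathcal E_j(x)=2^{-j}\sum_{i\in\mathbb Z}(x_{i+2^j}-x_i)^2,\qquad\mathcal E=\sum_{j=0}^{\Lambda-1}\mathcal E_j,$$
and, for $0\le s\le T$,
$$F_s(x)=\sum_{j=0}^{\Lambda-1}2^{-j}\sum_{i=s-2^j+1}^{s}(x_{i+2^j}-x_i).$$
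Cauchy–Schwarz gives $F_s^2\le\Lambda\mathcal E$.

We claim that also $x_t^2\le\Lambda\mathcal E$ for $1\le t\le T$. Let $A_j$ be the average of $x_t,\dots,x_{t+2^j-1}$, so that $A_0=x_t$. Then
$$|A_j-A_{j+1}|=2^{-j-1}\Big|\sum_{i=t}^{t+2^j-1}(x_i-x_{i+2^j})\Big|\le\sqrt{\mathcal E_j}.$$
Since $2^{\Lambda-1}\ge T$, we have $x_{i+2^{\Lambda-1}}=0$ for $i\ge1$, and the same estimate gives $|A_{\Lambda-1}|\le\sqrt{\mathcal E_{\Lambda-1}}$. Hence $|x_t|\le\sum_j\sqrt{\mathcal E_j}\le\sqrt{\Lambda\mathcal E}$.

In particular, $\mathcal E$ is positive definite. Let $\nu$ be the Gaussian density proportional to $e^{-\mathcal E/2}$. A linear form $f$ has variance $\sup_{x\ne0}f(x)^2/\mathcal E(x)$ under $\nu$. Therefore
$$\operatorname{Var}_\nu(x_t)\le\Lambda,\qquad\operatorname{Var}_\nu(F_s)\le\Lambda.\tag{9}$$

**Step 2: A reflection.** Let $c=\sum_{j<\Lambda}2^{-j}$. Direct computation gives
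$$F_{t-1}-F_t=\sum_{j<\Lambda}2^{-j}\big(2x_t-x_{t-2^j}-x_{t+2^j}\big)=\frac12\frac{\partial\mathcal E}{\partial x_t}=2c\,(x_t-\mu_t),\tag{10}$$
where $\mu_t$ is the mean of $x_t$ under $\nu$ given the other coordinates.

The coefficient of $x_t$ is $c$ in $F_{t-1}$ and $-c$ in $F_t$. So there is a linear form $B_t$, not involving $x_t$, with
$$F_{t-1}=B_t+c(x_t-\mu_t),\qquad F_t=B_t-c(x_t-\mu_t).$$
Given the other coordinates, $x_t-\mu_t$ is symmetric. Thus $F_{t-1}$ and $F_t$ have the same conditional law. In particular, all the $F_s$ have the same variance, which we call $w$.

Define
$$m_s(x)=\Big(1+\delta\sin\big(F_s(x)/\sqrt\Lambda\big)\Big)\nu(x),\qquad0\le s\le T .$$
These are probability densities, because the sine is odd. They have two properties:

- **(P1)** $(1-\delta)\nu\le m_s\le(1+\delta)\nu$.
- **(P2)** Integrating out $x_t$ gives the same function for $m_{t-1}$ and for $m_t$.

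**Step 3: The adversary.** For a sequence of actions $a_1,a_2,\dots$, define functions on $\mathbb R^T$ by
$$\rho_0=p_0m_0,\qquad\rho_t=\begin{cases}\rho_{t-1}&\text{if }a_t=\text{stay},\\ p\,(m_t-\rho_{t-1})&\text{if }a_t=\text{switch}.\end{cases}$$
By induction, (P1) and $p(1+\delta)=1-\delta$ give
$$0\le\rho_t\le(1-\delta)\nu\le m_s\qquad\text{for all }s,t.\tag{11}$$

Let $\varphi(z)=\frac12\big(1+\sin(z/\sqrt\Lambda)\big)\in[0,1]$. Before play, the adversary draws $\xi^0$ with density $m_0$ and fixes $r_t=\varphi(\xi^0_t)$ for all $t$. In round $t$ it forms a vector $\xi^t$ from $\xi^{t-1}$:

- On the reference arm, it sets $\xi^t=\xi^{t-1}$.
- On the decoy arm, it keeps every coordinate except the $t$-th. It redraws that coordinate with density proportional to $m_t-\rho_{t-1}$, the other coordinates being held fixed.

The function $m_t-\rho_{t-1}$ is nonnegative by (11). If its integral in $x_t$ is zero, the coordinate is left unchanged.

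The reward is $y_t=\varphi(\xi^t_t)$. Coordinate $t$ can change only in round $t$. So $y_t=r_t$ on the reference arm, and $y_t=\varphi(\xi^T_t)$ always. The adversary uses only past actions, so it is admissible.

**Step 4: The observed law does not depend on the agent.** Condition on the agent's coins, so that $a_t$ is a function of $\xi^t_1,\dots,\xi^t_t$. Evaluate $\rho_t(x)$ with the actions determined by $x_1,\dots,x_t$. We prove by induction that:

1. $\xi^t$ has density $m_t$;
2. on the event that round $t+1$ is played on the reference arm, $\xi^t$ has sub-probability density $\rho_t$.

Both claims hold for $t=0$. Assume them for $t-1$.

On the event that round $t$ is on the reference arm, the vector does not change, so $\xi^t$ has density $\rho_{t-1}$ there.

On the complementary event, $\xi^{t-1}$ has density $m_{t-1}-\rho_{t-1}$. By (P2), this has the same integral in $x_t$ as $m_t-\rho_{t-1}$. The actions $a_1,\dots,a_{t-1}$ do not depend on $x_t$. So after the redraw, $\xi^t$ has density $m_t-\rho_{t-1}$ on this event.

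Adding the two densities proves the first claim. The second follows from the transition rule and the recursion for $\rho_t$.

Thus $\xi^T$ has density $m_T$ for every agent, and the regret equals
$$\sum_{t=1}^T\Big(\mathbb E_{m_0}\varphi(x_t)-\mathbb E_{m_T}\varphi(x_t)\Big).\tag{12}$$

**Step 5: Computing the regret.** For centered jointly Gaussian variables $U$ and $V$,
$$\mathbb E[\sin U\sin V]=e^{-(\operatorname{Var}U+\operatorname{Var}V)/2}\,\sinh\big(\operatorname{Cov}(U,V)\big).$$
Write $v_t=\operatorname{Var}_\nu(x_t)$ and $\kappa_{s,t}=\operatorname{Cov}_\nu(F_s,x_t)$. By (10) and Gaussian integration by parts,
$$\kappa_{0,t}-\kappa_{T,t}=\sum_{i=1}^T\mathbb E_\nu\Big[x_t\cdot\frac12\frac{\partial\mathcal E}{\partial x_i}\Big]=1 .$$
Hence the $t$-th term of (12) is
$$\frac\delta2\,e^{-(v_t+w)/(2\Lambda)}\Big(\sinh\frac{\kappa_{0,t}}\Lambda-\sinh\frac{\kappa_{T,t}}\Lambda\Big)\ \ge\ \frac{\delta}{2e\Lambda},$$
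where we used (9) and $\sinh'\ge1$.

Every agent therefore has regret at least $\delta T/(2e\Lambda)$ against this randomized adversary. For a given agent, averaging over $\xi^0$ yields a fixed reference sequence with at least this regret. ∎
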